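# A Short Convergence Proof for Prediction-Correction Algorithms in Time-Varying Smooth Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iwakiri, Kamijima, Ito, and Takeda showed that their prediction-correction algorithms, run with sampling period $h$, reach an average gradient norm of $O(h)$ on non-convex functions and an optimality gap of $O(h^2)$ on Polyak-Łojasiewicz functions. Their proof examines the prediction rules one at a time. We give a shorter proof in which a maximum principle converts the passage of time into a small displacement in space. Both rates then follow by completing a square. The argument needs fewer assumptions and covers every prediction of length $O(h)$, including no prediction at all. One further three-line estimate recovers, and slightly improves, the explicit constant of the original theorem.

**Keywords.** time-varying optimization; non-convex optimization; prediction-correction method; maximum principle

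## 1 Introduction

In control, signal processing, and machine learning, an objective function often changes while it is being minimized. The standard model is

$$
\underset{x\in\mathbb R^d}{\mathrm{minimize}}\ f(x;t_k),\qquad t_k:=kh,\quad k=0,1,2,\dots,
$$

with sampling period $h>0$. A prediction-correction algorithm commits to a point before $f(\cdot;t_k)$ is revealed, improves that point by gradient descent, and then predicts a point for time $t_{k+1}$. Omitting the prediction gives time-varying gradient descent (TVGD).

Iwakiri et al. (2024) introduced two such algorithms for non-convex functions, FOA-Min and CP. Their analysis shows that each prediction rule compensates for the change in the objective up to $O(h^2)$. This takes a Taylor estimate for the gradient direction, another for a finite-difference direction, and a comparison of quadratic models for CP. A separate lemma shows that the optimal value is constant. Its proof differentiates a trajectory of minimizers, whose differentiability is not among the assumptions.

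### 1.1 Contributions

We reprove their main result, stated below as Theorem 2.1, from two observations.

1. Under their condition $|\nabla_t f|\le Z\|\nabla_x f\|$, the level sets of $f$ move with speed at most $Z$. Waiting for time $h$ therefore costs no more than moving a distance $Zh$.
2. The correction step lands at the vertex of a quadratic upper bound on $f$. Moving a distance $r$ from the vertex, in any direction, raises this bound by only $L_1r^2/2$.

With a prediction of length at most $\zeta h$, the loss per iteration is thus at most $L_1(\zeta+Z)^2h^2/2$. The first observation also shows that the optimal value is constant. Table 1 lists what this saves.

**Table 1:** Ingredients used to prove the $O(h)$ and $O(h^2)$ rates.

| | Iwakiri et al. (2024) | This paper |
|---|---|---|
| Information about the prediction | Direction, length, Cauchy point optimality | Length |
| Arguments for the prediction rules | Three | One |
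| Trajectory of minimizers | Differentiated | Not used |
| Bounds on $\nabla_{tx}f$ and $\nabla_{tt}f$ | Used | Not used |
| Conditions on the parameters | $\zeta\ge Z$, $\delta\le h$ | None |

For one prediction rule, the original theorem also gives an explicit constant involving the bounds on $\nabla_{tx}f$ and $\nabla_{tt}f$. To match it, we retain the first of the original Taylor estimates and prove it in Lemma 3.2(b). The rates do not depend on that estimate.

### 1.2 Related Work

Both of our tools are known. Lemma 3.1 is a form of the inequality of Haar (1928), familiar as the cone of dependence for Hamilton-Jacobi equations (Crandall and Lions 1983). We prove it by the usual perturbation argument for maximum principles. The completed square is the standard estimate for gradient descent with errors; see Friedlander and Schmidt (2012, Lemma 2.1). Our contribution is to combine the two, which reduces the time-varying problem to that estimate. The final deductions from the one-step inequality are standard and follow Iwakiri et al. (2024).

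The closest later work is by Kamijima et al. (2025), who already control an extrapolation-based prediction by restricting its length to $O(h)$. In their setting, they obtain an $O(h^2)$ gap for Polyak-Łojasiewicz (PL) functions and an $O(\sqrt h)$ average gradient norm for non-convex functions. Hallak (2026) bounds cumulative stationarity under a gradient-variation budget. We know of no earlier proof of Theorem 2.1 besides the original one.

### 1.3 Notation

The norm is Euclidean, and $\nabla_x f$ and $\nabla_t f$ are the partial derivatives of $f:\mathbb R^d\times[0,\infty)\to\mathbb R$. At time $t_k$, the predicted point is $y_k$ (written $x_{k\mid k-1}$ by Iwakiri et al.) and the corrected point is $x_k$. We set

$$
f^*(t):=\inf_x f(x;t),\qquad e_k:=f(y_k;t_k)-f^*(t_k),\qquad \gamma_k:=\|\nabla_x f(y_k;t_k)\|.
$$

The function $f$ is $\mu$-PL if $\|\nabla_x f(x;t)\|^2\ge 2\mu\,(f(x;t)-f^*(t))$ for all $x$ and $t$.

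## 2 Preliminary

### 2.1 Assumptions

The first assumption suffices for the rates. The second is used only for the explicit constant.

**Assumption 2.1.** The function $f$ is differentiable, $f^*(0)>-\infty$, and there are $L_1>0$ and $Z\ge0$ such that:

- (i) $\nabla_x f(\cdot;t)$ is $L_1$-Lipschitz for every $t$.
- (ii) $|\nabla_t f(x;t)|\le Z\|\nabla_x f(x;t)\|$ for all $x$ and $t$.

**Assumption 2.2.** For every $x$, the map $\nabla_x f(x;\cdot)$ is $L_2$-Lipschitz and the map $\nabla_t f(x;\cdot)$ is $L_3$-Lipschitz.

Both follow from the hypotheses of Iwakiri et al. (2024). Those authors first subtract a function of $t$ from $f$, which changes neither the iterates nor $e_k$ and $\gamma_k$. They then assume (ii), the existence of minimizers, the boundedness of $\nabla_t f$, and

$$
\|\nabla_{xx}f\|\le L_1,\qquad \|\nabla_{tx}f\|\le L_2,\qquad |\nabla_{tt}f|\le L_3 .
$$

These three bounds give the Lipschitz conditions. In particular, $\nabla_x f$ is jointly continuous, and since $\nabla_t f$ exists, $f$ is differentiable.

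### 2.2 Algorithms and Main Theorem

For a fixed $\zeta\ge0$, we study any iteration of the form

$$
x_k=y_k-\frac1{L_1}\nabla_x f(y_k;t_k),\qquad y_{k+1}=x_k+p_k,\qquad \|p_k\|\le\zeta h. \tag{1}
$$

TVGD is the case $\zeta=0$. FOA-Min and CP have parameters $\zeta,\delta>0$ and use one of the directions

$$
g_k=\nabla_x f(x_k;t_k)\qquad\text{or}\qquad g_k=2\nabla_x f(x_k;t_k)-\nabla_x f(x_k;t_{k-1}).
$$

Both take $p_k=0$ if $\|g_k\|\le\delta$, and $p_k=-r_kg_k/\|g_k\|$ otherwise. FOA-Min uses $r_k=\zeta h$. CP does the same, except that $r_k=\min\{\|g_k\|^3/c_k,\ \zeta h\}$ when $c_k:=g_k^\top\nabla_{xx}f(x_k;t_k)g_k$ is positive. All four variants are instances of (1). We call FOA-Min with the first direction *basic FOA-Min*.

**Theorem 2.1** (Iwakiri et al. 2024, Theorems 4.1–4.3). *Let Assumptions 2.1 and 2.2 hold, let $\zeta\ge Z$ and $\delta\le h$, and put*

$$
\bar G_2:=\frac{\zeta^2L_1}{2}+\zeta L_2+\frac{L_3}{2}+\frac{\zeta\delta}{h},\qquad \bar\varepsilon:=\sqrt{2L_1(1+\bar G_2)}\,h .
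$$

- *(i) For basic FOA-Min, $\frac1T\sum_{k=k_0}^{k_0+T-1}\gamma_k\le\bar\varepsilon$ for every $k_0\ge0$ and every positive integer $T\ge e_{k_0}/h^2$.*
- *(ii) For basic FOA-Min, suppose that $\gamma_{\bar T}\le\bar\varepsilon$ and $k\ge\bar T$. Then $\gamma_k\le\bar\varepsilon$, or some $l<k$ satisfies $\gamma_l\le\bar\varepsilon$ and $e_k<e_l+\bar G_2h^2-\gamma_l^2/(2L_1)$.*
- *(iii) If $f$ is $\mu$-PL with $0<\mu\le L_1$, all four variants satisfy $e_k\le(1-\mu/L_1)^ke_0+O(h^2)$, uniformly in $k$.*

The original statement of (i) writes the window length as $(f_{k_0}-f^*_{k_0})/h^2$. Here $f_{k_0}$ must be the value at the predicted point, which is the quantity that the original summation produces. With the value at the corrected point, the statement is false (Appendix A).

## 3 Convergence Error Analysis

### 3.1 One-Step Inequality

We begin by trading a change of time for a change of position.

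**Lemma 3.1.** *Let Assumption 2.1 hold. For $x\in\mathbb R^d$ and $s,t\ge0$, let $B$ be the closed ball with center $x$ and radius $Z|s-t|$. Then*

$$
\min_{z\in B}f(z;s)\ \le\ f(x;t)\ \le\ \max_{z\in B}f(z;s).
$$

*In particular, $f^*$ is constant.*

*Proof.* Assume $s\ne t$, let $\sigma$ be the sign of $s-t$, and fix $\eta>0$. Let $(z,\tau)$ maximize $F(z,\tau):=f(z;\tau)+\eta|\tau-t|$ over the compact cone

$$
\{(z,\tau):\ \tau\text{ lies between }t\text{ and }s,\ \ \|z-x\|\le Z|\tau-t|\}.
$$

Let $u$ be the unit vector along $\nabla_x f(z;\tau)$, or any unit vector if this gradient vanishes. If $\tau\ne s$, a short move in the direction $(Zu,\sigma)$ stays in the cone, by the triangle inequality. The one-sided derivative of $F$ in this direction is

$$
Z\|\nabla_x f(z;\tau)\|+\sigma\nabla_t f(z;\tau)+\eta\ \ge\ \eta>0,
$$

which contradicts maximality. Hence $\tau=s$, and so

$$
f(x;t)=F(x,t)\le\max_B f(\cdot;s)+\eta|s-t|.
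$$

Letting $\eta\to0$ proves the right inequality. The same argument for $-f$ proves the left one. The left inequality gives $f^*(s)\le f^*(t)$ for all $s$ and $t$, so $f^*$ is constant. ∎

All the convergence results will follow from a single recursion,

$$
e_{k+1}\le e_k-\frac{\gamma_k^2}{2L_1}+Kh^2\qquad(k\ge0). \tag{2}
$$

**Lemma 3.2.** *Let Assumption 2.1 hold.*

- *(a) Every iteration of the form (1) satisfies (2) with $K=K_0:=L_1(\zeta+Z)^2/2$.*
- *(b) If Assumption 2.2 holds and $\zeta\ge Z$, basic FOA-Min also satisfies (2) with $K=K_1:=\zeta^2L_1/2+\zeta L_2+L_3/2$.*

Note that $K_1=\bar G_2-\zeta\delta/h<\bar G_2$.

*Proof.* (a) We complete the square in the quadratic upper bound given by Assumption 2.1(i). For every $z$,

$$
\begin{aligned}
f(z;t_k)&\le f(y_k;t_k)+\langle\nabla_x f(y_k;t_k),z-y_k\rangle+\frac{L_1}2\|z-y_k\|^2\\
&=f(y_k;t_k)-\frac{\gamma_k^2}{2L_1}+\frac{L_1}2\|z-x_k\|^2 .
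\end{aligned}\tag{3}
$$

Lemma 3.1 supplies a point $z$ with $\|z-y_{k+1}\|\le Zh$ and $f(y_{k+1};t_{k+1})\le f(z;t_k)$. This point satisfies $\|z-x_k\|\le\|p_k\|+Zh\le(\zeta+Z)h$. Inserting it in (3) and subtracting the constant $f^*$ gives (2).

(b) If $p_k=0$, the argument for (a) gives the constant $L_1Z^2/2\le K_1$ at this step. Otherwise $p_k=-\zeta h\,g_k/\|g_k\|$ with $g_k=\nabla_x f(x_k;t_k)$. Expanding first in $x$ and then in $t$, we get

$$
\begin{aligned}
f(y_{k+1};t_{k+1})&\le f(x_k;t_{k+1})+\langle\nabla_x f(x_k;t_{k+1}),p_k\rangle+\tfrac12L_1\zeta^2h^2\\
&\le\Big[f(x_k;t_k)+Zh\|g_k\|+\tfrac12L_3h^2\Big]+\Big[-\zeta h\|g_k\|+\zeta L_2h^2\Big]+\tfrac12L_1\zeta^2h^2\\
&\le f(x_k;t_k)+K_1h^2 .
\end{aligned}
$$

The second line uses Assumptions 2.1(ii) and 2.2, and the third uses $\zeta\ge Z$. Now apply (3) with $z=x_k$ and subtract $f^*$. ∎

Like Iwakiri et al., we have used one correction step per iteration. Nothing changes with more steps. The first step lowers $f(\cdot;t_k)$ by at least $\gamma_k^2/(2L_1)$, and later steps do not raise it. Completing the square at the last step therefore gives the final bound in (3) again.

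### 3.2 Analysis for Non-Convex Functions

From now on, Assumption 2.1 holds and $K\ge0$ is any constant for which (2) is valid. The choice $K=K_0$ is always available. We first bound the average gradient norm.

**Theorem 3.1.** *For all integers $k_0\ge0$ and $T\ge1$,*

$$
\frac1T\sum_{k=k_0}^{k_0+T-1}\gamma_k\le\sqrt{2L_1\Big(\frac{e_{k_0}}T+Kh^2\Big)} .
$$

Taking $K=K_1$ and $T\ge e_{k_0}/h^2$ gives Theorem 2.1(i).

*Proof.* Summing (2) over the window and using $e_{k_0+T}\ge0$ yields $\sum_k\gamma_k^2\le2L_1(e_{k_0}+TKh^2)$. Apply the Cauchy-Schwarz inequality. ∎

The next result controls each iterate after an approximate stationary point has been found.

**Theorem 3.2.** *Let $\varepsilon\ge\sqrt{2L_1K}\,h$, and suppose that $\gamma_{\bar T}\le\varepsilon$ and $k\ge\bar T$. Then $\gamma_k\le\varepsilon$, or some $l<k$ satisfies $\gamma_l\le\varepsilon$ and*

$$
e_k\le e_l+Kh^2-\frac{\gamma_l^2}{2L_1}.
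$$

Taking $K=K_1$ and $\varepsilon=\bar\varepsilon$ gives Theorem 2.1(ii). The inequality there is strict because $K_1<\bar G_2$.

*Proof.* Suppose that $\gamma_k>\varepsilon$, and let $l$ be the last index before $k$ with $\gamma_l\le\varepsilon$. For $l<j<k$, we have $\gamma_j^2>2L_1Kh^2$, so (2) gives $e_{j+1}\le e_j$. Hence $e_k\le e_{l+1}$, and (2) at index $l$ finishes the proof. ∎

### 3.3 Analysis for PL Functions

**Theorem 3.3.** *If $f$ is $\mu$-PL with $0<\mu\le L_1$, then for all $k\ge0$,*

$$
e_k\le\Big(1-\frac\mu{L_1}\Big)^ke_0+\frac{L_1K}{\mu}h^2 .
$$

Taking $K=K_0$ gives Theorem 2.1(iii) for all four variants at once.

*Proof.* Since $\gamma_k^2\ge2\mu e_k$, inequality (2) gives $e_{k+1}\le(1-\mu/L_1)e_k+Kh^2$. Iterate and sum the geometric series. ∎

This completes the proof of Theorem 2.1.

## 4 Summary & Future Directions

A maximum principle and a completed square give the $O(h)$ and $O(h^2)$ rates for every prediction of length $O(h)$. Over this class of predictions, the constant $K_0$ cannot be improved (Appendix B).

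The class includes TVGD, for which $K_0=L_1Z^2/2$. This is smaller than $\bar G_2$ for every admissible choice of the parameters of FOA-Min, so TVGD itself satisfies all three conclusions of Theorem 2.1. The weaker TVGD rates in Iwakiri et al. (2024) were derived without Assumption 2.1(ii). The gain in order thus comes from that assumption. Prediction can still help on particular problems, as their experiments show, and it would be useful to find non-convex classes on which this advantage can be proved.

## Appendix A: The Window Length in Theorem 2.1(i)

Take the time-invariant function $f(u,v)=u^2/2+v^2/4$, with $L_1=h=\zeta=\delta=1$ and $Z=L_2=L_3=0$. Starting from $y_0=(M,4)$, we get $x_0=(0,2)$ and $f(x_0)-f^*=1$. A window length computed from the corrected point would be $T=1$, and the claimed bound would read $\sqrt{M^2+4}\le\sqrt5$. This fails for $M>1$.

## Appendix B: Sharpness of $K_0$

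Take $f(x;t)=\frac\mu2(x-Zt)^2$ on $\mathbb R$, with $0<\mu\le L_1$, and let $p_k=-\zeta h$. This function is $\mu$-PL and satisfies Assumption 2.1. The offset $w_k:=y_k-Zt_k$ obeys

$$
w_{k+1}=(1-\mu/L_1)w_k-(\zeta+Z)h,
$$

so $w_k\to-L_1(\zeta+Z)h/\mu$. Hence $\gamma_k\to\sqrt{2L_1K_0}\,h$ and $e_k\to L_1K_0h^2/\mu$. These are the limiting values of the bounds in Theorems 3.1 and 3.3.
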